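\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rcap}{r_{\rm cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$\par\medskip}

\title{Team Size versus Intermittent Sensing in Pursuit-Evasion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\itshape
We study a planar game in which $k$ unit-speed pursuers, launched from a common point, chase an evader of speed $\nu<1$. They learn its location only through requests to a shared remote sensor. From initial distance $\rho_0$ and with capture radius $\rcap$, one pursuer is known to guarantee capture with $\log(\rho_0/\rcap)/\log(1/\nu)$ requests. We ask how many of these requests a team can save in the worst case. For fixed $\nu$, large $k$ and $\rho_0\ge\sqrt{k}\,\rcap$, the saving is of order $\log k$, and no fixed team changes the leading term as $\rho_0\to\infty$. For fixed $k$ and $\nu\to1$, with $\rho_0/\rcap$ a sufficiently large fixed power of $1/(1-\nu)$, the saving is
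\[
\big(\lfloor\log_2(k+1)\rfloor-1+o(1)\big)\,\frac{1}{1-\nu}\log\frac{1}{1-\nu}.
\]
To leading order in this regime, the team improves exactly when its size reaches $3,7,15,31,\dots$
\end{abstract}

\textit{\textbf{keywords -}} Pursuit-evasion, intermittent sensing, cooperative pursuit.

\section{Introduction}

Pursuit-evasion games \cite{isaacs} are a basic model of adversarial motion. Their classical solutions are feedback laws, which presume that the pursuers always know where the evader is. When each measurement costs energy or bandwidth, the number of measurements becomes a resource in its own right.

The use of a few well-timed observations was studied early on by Yachyauskas \cite{yach} and by Chernous'ko and Melikyan \cite{melikyan,cm}. More recent works treat self-triggered pursuit \cite{aleem}, linear-quadratic games with costly observations \cite{huang,maityLQ,aggarwal}, and evasion between two measurements \cite{maityEvasion}. Our starting point is the work of Maity \cite{maity}, where a pursuer obtains the evader's location by sending requests to a remote sensor. It shows that $\lfloor\log(\rho_0/\rcap)/\log(1/\nu)\rfloor$ requests suffice for capture, where $\rho_0$ is the initial distance, $\rcap$ is the capture radius, and $\nu<1$ is the speed ratio. This count becomes large when the evader is almost as fast as the pursuer.

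A remote sensor can broadcast one measurement to any number of vehicles. In this work, we therefore ask at what rate pursuers can be traded for requests. We launch $k$ pursuers from the point where the single pursuer of \cite{maity} would start, and we let them share every measurement. They may follow arbitrary paths and choose the sensing instances adaptively, and they must guarantee capture.

The closest results on teams assume that the evader is observed at all times. Pshenichnyi \cite{psh} showed that equally fast pursuers capture an evader in the interior of their convex hull. Bopardikar and Suri \cite{bs} characterized when several of them can reach it simultaneously, and encirclement of a slower evader was recently studied in \cite{patra}. We are not aware of earlier bounds on the sensing that a team saves. Writing $\eps=1-\nu$, our contributions are: (i) a lower bound on the number of requests, valid for every deterministic team strategy, which shows that at fixed $\nu$ the saving is $O(\log (2k))$ for every $\rho_0$; (ii) a repeated encirclement strategy in which each halving of the active team saves about $\eps^{-1}\log(1/\eps)$ requests, when $\eps$ is small and $\rho_0$ is large; (iii) the leading-order number of requests for every fixed $k$, as $\nu\to1$ with $\rho_0/\rcap$ a fixed power of $1/\eps$; and (iv) the order $\log k$ of the saving for large teams and distant evaders, with a constant that is asymptotically sharp as $\nu\to1$.

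Sec.~\ref{sec:prelim} recalls the one-pursuer result and gives a first use of a team. Sec.~\ref{sec:formulation} states the problem, and Sec.~\ref{sec:analysis} presents the upper and lower bounds. Sec.~\ref{sec:savings} combines them to quantify the saving, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Existing and Preliminary Results}\label{sec:prelim}

The players move in $\R^2$ according to
\[
\dot\x_i=\bv_i,\quad \|\bv_i\|\le1\quad(i=1,\dots,k),\qquad\qquad \dot\x_e=\bv_e,\quad\|\bv_e\|\le\nu,
\]
where $0<\nu<1$. Capture occurs when $\|\x_i-\x_e\|\le\rcap$ for some $i$, whether or not a measurement is being taken. We write $\eps\triangleq1-\nu$ and $[x]^+\triangleq\max\{x,0\}$. Logarithms without a base are natural, so $\eps\le\log(1/\nu)\le\eps/\nu$.

\begin{proposition}[{\cite[Prop.~1]{maity}}]\label{prop:one}
A pursuer that repeatedly travels to the last sensed location of the evader, and senses on arrival, captures from distance $\rho>\rcap$ with at most $\lfloor\log(\rho/\rcap)/\log(1/\nu)\rfloor$ requests. \hfill$\triangle$
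\end{proposition}

Indeed, a leg of length $d$ lets the evader move at most $\nu d$, and $n$ requests provide $n+1$ legs. The strategy itself also appears in \cite{yach}. The simplest use of a team is to travel together in this way and to fan out on the last leg.

\begin{lemma}\label{lem:cover}
Let $q=\lfloor\sqrt k\rfloor$. Suppose that at a sensing instance the $k$ pursuers share a location at distance $d\le\eps q\,\rcap/\sqrt2$ from the evader. Then they can guarantee capture without another request. \hfill$\triangle$
\end{lemma}

\begin{proof}
After time $T=d/\eps$, the evader lies in the disc of radius $\nu T$ about its sensed location. Since $d+\nu T=T$, each pursuer can reach any point of this disc by then. Divide the circumscribed square into $q^2$ equal squares, and send one pursuer to the projection of each center onto the disc. Every point of the disc is then within $\sqrt2\,\nu T/q\le\rcap$ of a pursuer.
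\end{proof}

Lemma~\ref{lem:cover} uses the team only once. Cooperation throughout the chase might conceivably replace the factor $\nu$ per request by a smaller one. We will see that no fixed team can sustain a smaller factor, although against a fast evader a team can do far better than Lemma~\ref{lem:cover}.

\section{Problem Formulation}\label{sec:formulation}

\begin{assumption}\label{ass:start}
At time $t_0=0$ all pursuers are at one point, at distance $\rho_0>\rcap$ from the evader, whose initial location is known. Pursuers are allowed to share a location.
\end{assumption}

\begin{assumption}
We have $\nu_0\le\nu<1$ for an arbitrary fixed $\nu_0>0$.
\end{assumption}

Both assumptions are in force from now on. The letter $C$ denotes positive constants that depend only on $\nu_0$ and may change from line to line.

A \textit{team strategy with budget $n$} is a deterministic rule of the following form. At the sensing instance $t_j$, it uses $\x_e(t_0),\dots,\x_e(t_j)$ to select the next instance $t_{j+1}\in(t_j,\infty]$ and the paths of all pursuers until then. After $n$ requests it must select $t_{n+1}=\infty$. Headings and game duration are unrestricted, so the pursuers may wait or sweep the region in which the evader could be.

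A strategy \textit{guarantees capture} if every admissible evader path is captured in finite time. Let $n_k$ be the least budget with which $k$ pursuers can guarantee capture. We define the baseline $\bar n$ and the \textit{saving} $s_k$ by
\[
\bar n\triangleq\frac{\log(\rho_0/\rcap)}{\log(1/\nu)},\qquad s_k\triangleq\bar n-n_k .
\]
Proposition~\ref{prop:one} gives $s_k\ge0$. Our objective is to determine how $s_k$ depends on $k$ and $\nu$.

\section{Analysis of the Game}\label{sec:analysis}

We begin with the pursuers. The strategy of Proposition~\ref{prop:one} spends about $\eps^{-1}\log(1/\eps)$ requests to multiply the distance by $\eps$. A team can do this with $O(1/\eps)$ requests if it leaves slightly more than half of its members behind.

\begin{lemma}\label{lem:round}
Let $0<\gamma<1/4$, and let $m,p$ be integers with $1\le p\le(\frac12-2\gamma)m$. Suppose that at a sensing instance $m$ pursuers share a location within distance $d$ of the evader. Using
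\[
2\lceil1/\eps\rceil+\big\lceil\log(1/\gamma)/\log(1/\nu)\big\rceil
\]
further requests, they can ensure that at the last of these requests some $p$ of them share a location within distance $2\eps d/\gamma^2$ of the evader. \hfill$\triangle$
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:round}.
\end{proof}

\begin{remark}
The pursuers spread into a ring, center the ring on the evader, and close in on a delayed copy of the evader. The closing motion is a version of the parallel approach of \cite{psh,bs}, and following an auxiliary point is in the spirit of control with a guide \cite{ks}. The saving arises because closing the ring takes a time that does not grow as $\eps\to0$. \hfill$\triangle$
\end{remark}

\begin{theorem}\label{thm:upper}
Let $0<\gamma<1/4$ and $h\ge0$. Suppose that $k_0,\dots,k_h$ are positive integers with $k_0\le k$ and $k_{j+1}\le(\frac12-2\gamma)k_j$. Then
\[
n_k\log\frac1\nu\le\Big[\log\frac{\rho_0}{\rcap}-h\log\frac1\eps\Big]^++h\Big(3\log\frac1\gamma+C\Big).
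\]
\hfill$\triangle$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} with $(m,p)=(k_j,k_{j+1})$ for $j=0,\dots,h-1$. Each round uses at most $(\log(1/\gamma)+C)/\log(1/\nu)$ requests. Afterwards some pursuer is within $\rho_0(2\eps/\gamma^2)^h$ of the evader, and it finishes by Proposition~\ref{prop:one}.
\end{proof}

The next theorem is the main result of this section. It limits the saving of every team strategy in terms of the number of times that the team can be halved.

\begin{theorem}\label{thm:lower}
Suppose that $k$ pursuers can guarantee capture with budget $n$. Let $h\ge0$ be an integer, and assume one of the following:
\[
\text{(a)}\ \ k\le2^{h+1}-1\ \text{ and }\ N=\frac3\eps;\qquad\quad
\text{(b)}\ \ k\le2^{h+2}-2\ \text{ and }\ N=n+\frac3\eps.
\]
Then
\begin{equation}\label{eq:lower}
n\log\frac1\nu\ \ge\ \log\frac{\rho_0}{\rcap}-h\log\big(CN\log^2N\big)-C .
\end{equation}
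\hfill$\triangle$
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:lower}, which uses the lemmas of Appendices~\ref{ap:path} and~\ref{ap:lead}.
\end{proof}

\begin{remark}
In the proof, the evader keeps track of $h+1$ distance scales, each shrinking by a factor of about $\nu$ per request. At each scale it keeps about half of the nearby pursuers behind it in some direction, which bounds the number present at the next scale. The length of a sensing interval determines the one scale that dictates its heading. A small random perturbation of the path takes care of all finer scales. A hierarchy of safety distances was used by Chernous'ko \cite{chern} for a faster evader, and the half-plane count is a quantitative form of the $k$-hull condition in \cite{bs}. \hfill$\triangle$
\end{remark}

\begin{remark}\label{rem:anywhere}
Suppose that, in place of Assumption~\ref{ass:start}, the pursuers start at arbitrary points at distance at least $\rho_0$ from the evader. Then \eqref{eq:lower} still holds after subtracting $\log(1/\eps)$ from its right side, as shown at the end of Appendix~\ref{ap:lower}. \hfill$\triangle$
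\end{remark}

\section{Sensing savings due to cooperation}\label{sec:savings}

We first fix the team size. Define
\[
h_k\triangleq\lfloor\log_2(k+1)\rfloor-1,\qquad\text{so that}\qquad 2^{h_k+1}-1\le k\le2^{h_k+2}-2 .
\]

\begin{theorem}\label{thm:stair}
There is a constant $C_k$, depending only on $k$ and $\nu_0$, such that
\[
\bigg|\,n_k\log\frac1\nu-\Big[\log\frac{\rho_0}{\rcap}-h_k\log\frac1\eps\Big]^+\bigg|\le C_k\log\log\frac{3\rho_0}{\eps\,\rcap}.
\]
In particular, if $k$ and $\beta>0$ are fixed and $\rho_0/\rcap=\eps^{-\beta}$, then as $\nu\to1$,
\begin{equation}\label{eq:stair}
n_k=\big([\beta-h_k]^++o(1)\big)\,\frac1\eps\log\frac1\eps .
\end{equation}
\hfill$\triangle$
\end{theorem}

\begin{proof}
Put $X=\log\frac{3\rho_0}{\eps\rcap}$, and note that $\log X\ge\log\log3>0$. For the upper bound on $n_k$, use Theorem~\ref{thm:upper} with $h=h_k$, $k_j=2^{h+1-j}-1$ and $\gamma=1/(8k)$. For the lower bound, use Theorem~\ref{thm:lower}(b) with $h=h_k$ and $n=n_k$. Since $n_k\le\bar n\le X/\eps$, we have $N\le4X/\eps$ and $\log N\le CX$. Thus $\log(CN\log^2N)\le\log(1/\eps)+C\log X$. Together with $n_k\ge0$, this proves the first claim. The second follows because $\log(1/\nu)\sim\eps$.
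\end{proof}

For example, let $\rho_0/\rcap=\eps^{-3}$ and $\nu\to1$. The fraction of the baseline that the team needs is then as follows.
\[
\begin{array}{c|cccc}
k&1,2&3,\dots,6&7,\dots,14&15\text{ or more}\\\hline
\lim n_k/\bar n&1&2/3&1/3&0
\end{array}
\]
To leading order, a second pursuer saves nothing and six pursuers do no better than three.

The error term in Theorem~\ref{thm:stair} grows slowly with $\rho_0$. The next result has no such dependence, and it is also uniform in $k$.

\begin{theorem}\label{thm:log}
Let $L=\log(3/\eps)$.
\begin{itemize}
\item[(i)] For all $k$ and $\rho_0$, we have $s_k\log(1/\nu)\le\lfloor\log_2k\rfloor\log(CL^2/\eps)+C$. Hence $n_k/\bar n\to1$ as $\rho_0\to\infty$, for fixed $k$ and $\nu$.
\item[(ii)] For fixed $\nu$, we have $s_k=\Theta(\log k)$ as $k\to\infty$, uniformly over $\rho_0\ge\sqrt k\,\rcap$.
\item[(iii)] If $k\ge2$ and $\rho_0/\rcap\ge\eps^{-\log_2k}$, then
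\[
\Big|\,s_k\log\frac1\nu-\log_2k\cdot\log\frac1\eps\,\Big|\le C\big(\log k\cdot\log L+L\big).
\]
For such $\rho_0$, therefore, $s_k\sim\eps^{-1}\log(1/\eps)\log_2k$ whenever $k\to\infty$ and $\nu\to1$. \hfill$\triangle$
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:lower}(a) with $h=\lfloor\log_2k\rfloor$. It also gives the upper bound in (ii). For the lower bound in (ii), the team moves as one pursuer until Lemma~\ref{lem:cover} applies, which yields
\[
s_k\ge\frac{\log(\eps\lfloor\sqrt k\rfloor/\sqrt2)}{\log(1/\nu)}-1 .
\]

The upper bound on $s_k$ in (iii) again follows from (i). For the lower bound, take $\gamma=1/(8L)$ and $q=(\frac12-2\gamma)^{-1}$. Then $q>2$ and $\log_2q\le1+1/L$. Let $h=\lfloor\log_q(k/2)\rfloor$, so that
\[
(1-1/L)\log_2k-2\le h\le\log_2k .
\]
Define $k_h=1$ and $k_j=\lceil qk_{j+1}\rceil$ for $j<h$. Since $k_j+1\le q(k_{j+1}+1)$, we have $k_0\le2q^h\le k$. Theorem~\ref{thm:upper} gives $s_k\log(1/\nu)\ge h\log(1/\eps)-h(3\log(8L)+C)$, and the claim follows from the bounds on $h$.
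\end{proof}

Part (i) also shows that, at fixed $\nu$, saving a fixed fraction of the baseline requires a team whose size grows like a positive power of $\rho_0/\rcap$.

\section{Conclusions}\label{sec:conclusions}

We studied the trade-off between the number of pursuers and the number of sensing requests needed to guarantee capture. Against a distant evader, the saving is logarithmic in the team size. Against a fast evader, repeated encirclement attains the best saving to leading order in the regimes of \eqref{eq:stair} and Theorem~\ref{thm:log}(iii).

Two questions remain open. For fixed $\nu$, we have determined the order of the saving but not the coefficient of $\log k$. Also, Theorems~\ref{thm:upper} and~\ref{thm:lower} give an error in Theorem~\ref{thm:stair} that is independent of $\rho_0$ when $k=2$ or $k+1$ is a power of two. We do not know whether such an error bound holds for every $k$.

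\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{ap:round}

Let $\be_1,\dots,\be_m$ be equally spaced unit vectors.

\textbf{Phase 1: Spreading.} A reference point $\mathbf c$ starts at the pursuers' location. The team senses with period $d/\nu$. In each period, $\mathbf c$ moves to the last sensed location at speed at most $\nu$. The evader covers at most $d$ in a period, so inductively $\|\mathbf c-\x_e\|\le d$ at each request and this motion is feasible. Pursuer $i$ moves relative to $\mathbf c$ with velocity $\eps\be_i$ until $\x_i=\mathbf c+d\be_i$. This is complete after $\lceil1/\eps\rceil$ requests.

\textbf{Phase 2: Centering.} The ring translates rigidly, with $\mathbf c$ moving to the last sensed location in successive periods of length $d,\nu d,\nu^2d,\dots$. After $\lceil\log(1/\gamma)/\log(1/\nu)\rceil$ requests, $\|\mathbf c-\x_e\|\le\gamma d$.

\textbf{Phase 3: Closing.} Reset the clock to $0$ and sense with period $T=2\eps d/\gamma^2$. Let $\y$ rest at $\x_e(0)$ during $[0,T]$. For $j\ge1$, let it move uniformly from $\x_e((j-1)T)$ to $\x_e(jT)$ during $[jT,(j+1)T]$. The team always knows $\dot\y$. Moreover $\|\dot\y\|\le1$, and $\|\y-\x_e\|\le T$ at each request.

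Let $\bu_i$ be the unit vector along $\x_i(0)-\y(0)$. Its angle with $\be_i$ is at most $\arcsin\gamma\le\pi\gamma/2$. Pursuer $i$ uses
\[
\bv_i=\begin{cases}\dot\y-\gamma\bu_i,&\text{if }\x_i\ne\y\text{ and }\dot\y\cdot\bu_i\ge\gamma\|\dot\y\|,\\ \dot\y,&\text{otherwise.}\end{cases}
\]
In the first case $\|\bv_i\|^2\le\|\dot\y\|^2-2\gamma^2\|\dot\y\|+\gamma^2$. This bound is convex in $\|\dot\y\|$ and is at most $1$ at both $0$ and $1$, so the velocity is admissible. The vector $\x_i-\y$ remains a nonnegative multiple of $\bu_i$. Its length decreases at rate $\gamma$ in the first case and is constant in the second.

The inequality $\dot\y\cdot\bu_i\ge\gamma\|\dot\y\|$ holds whenever $\be_i$ is within angle $\pi/2-\pi\gamma$ of $\dot\y$, and it holds for all $i$ if $\dot\y=\mathbf 0$. It therefore holds for more than $(\frac12-\gamma)m-1$ indices. As long as at most $p-1$ pursuers have reached $\y$, more than $(\frac12-\gamma)m-p\ge\gamma m$ pursuers are in the first case. During that time $\sum_i\|\x_i-\y\|$, which starts below $2dm$, decreases at rate at least $\gamma^2m$. Hence $p$ pursuers have reached $\y$ by time $2d/\gamma^2=T/\eps$, and they stay with it. The phase ends after $\lceil1/\eps\rceil$ requests. \hfill$\blacksquare$

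\section{Avoiding Capture Between Two Requests}\label{ap:path}

Between two requests the pursuers' paths are fixed. The following lemma lets the evader avoid them while making almost full progress in a chosen direction. The randomness serves only to prove that a suitable path exists.

\begin{lemma}\label{lem:path}
Let the evader start at the origin. Fix $k$ pursuer paths on $[0,t]$, each starting at distance at least $d>0$ from the origin. Let $\bu$ be a unit vector, let $r>0$ and $0<\alpha\le t$, and put $w=\log(et/\alpha)$. There is a random admissible evader path with the following properties.
\begin{itemize}
\item[(i)] Its endpoint is uniform on a rectangle $Z$ with sides $\nu\alpha/4$ and $\nu\sqrt{\alpha t}/4$. Every $\z\in Z$ satisfies $\z\cdot\bu\ge\max\{\nu t-\alpha w,\ \nu t/2\}$.
\item[(ii)] The probability that the evader is ever within distance $r$ of a pursuer is at most
\begin{equation}\label{eq:hit}
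Ckr\bigg(\frac1d+\frac{w+\sqrt{\eps t/\alpha}}{\alpha}\bigg).
\end{equation}
\end{itemize}
\hfill$\triangle$
\end{lemma}

\begin{proof}
Let $f(s)=\min\{s,\alpha\}$, $g(s)=\min\{s,\sqrt{\alpha s}\}$ and $D(s)=\int_0^s\dot g^2$. For $\xi$ uniform on $[0,1]^2$, set
\[
\x_e(s)=\nu\Big(s-\frac{D(s)+\xi_1f(s)}4\Big)\bu+\frac{\nu\,\xi_2\,g(s)}4\,\bu^\perp .
\]
Since $0\le\dot f\le\dot g\le1$, the velocity along $\bu$ lies in $[\nu/2,\ \nu(1-\dot g^2/4)]$. Also $(1-\dot g^2/4)^2+\dot g^2/16\le1$, so the path is admissible. As $D(t)=\alpha+\frac\alpha4\log(t/\alpha)\le\alpha w$, part (i) follows. We also note that $\|\bv_e-\nu\bu\|\le\dot g$.

For (ii) we may assume $r\le\min\{d/2,\alpha\}$, since otherwise \eqref{eq:hit} exceeds $1$ for $C\ge2$. No pursuer comes within $r$ before time $d/4$. Cover the remaining times by blocks $[s,2s]\cap[0,t]$ with $s=2^jd/4\le t$, $j\ge0$. Fix a pursuer $i$ and a block, and write $f_0=f(s)$ and $g_0=g(s)$. Then $g_0^2=sf_0$ and $g_0\ge f_0\ge r/2$. On the block we have $f\le2f_0$ and $\dot g^2\le f_0/s$.

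Consider the times in the block at which pursuer $i$ is within $r$ of the evader for at least one $\xi$. If there are any, let $s_1$ and $s_2$ be the first and the last. Comparing positions at these two times gives
\[
(\x_i(s_2)-\x_i(s_1))\cdot\bu\ge\nu(s_2-s_1)-f_0-2r .
\]
Thus $\int_{s_1}^{s_2}(1-\bv_i\cdot\bu)\le\eps s+5f_0$. Using $\|\bv_i-\bu\|^2\le2(1-\bv_i\cdot\bu)$ and the Cauchy--Schwarz inequality, we get
\[
\int_{s_1}^{s_2}\big(\|\bv_i-\nu\bu\|+\dot g\big)\le\sqrt{2s(\eps s+5f_0)}+\eps s+g_0\le C(s\sqrt\eps+g_0).
\]
The integrand bounds the relative speed for every $\xi$. We can therefore divide $[s_1,s_2]$, independently of $\xi$, into at most $C(s\sqrt\eps+g_0)/r$ pieces on each of which the relative position changes by at most $r$.

If the distance is at most $r$ somewhere in a piece, it is at most $2r$ at the start of that piece. At that time the evader is uniform on a rectangle of area at least $\nu^2f_0g_0/16$, so this event has probability at most $Cr^2/(f_0g_0)$. The pursuer and block under consideration thus contribute at most
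\[
\frac{Cr}{f_0}\Big(1+\sqrt{\eps s/f_0}\Big).
\]
The blocks with $s\le\alpha$ have $f_0=s$ and contribute at most $Cr/d$ in total. There are at most $2w$ other blocks. They have $f_0=\alpha$ and contribute at most $Cr(w+\sqrt{\eps t/\alpha})/\alpha$ in total. Summing over the pursuers proves (ii).
\end{proof}

\section{The Evader's Lead over a Group}\label{ap:lead}

Fix an integer $p\ge0$, a set $G$ of pursuers at given locations, and a weight $\omega>0$ with $\omega|G|\le1$. For a point $\z$ and a unit vector $\bu$, the \textit{lead} over pursuer $i$ is $\ell_i=(\z-\x_i)\cdot\bu$. Let $Q_G(\z,\bu)$ be the $(p+1)$-th smallest of the leads over the members of $G$, and define
\[
F_G(\z,\bu)=Q_G(\z,\bu)+\omega\sum_{i\in G}\big[\ell_i-Q_G(\z,\bu)\big]^+ .
\]
We write $Q_G(\z)$ and $F_G(\z)$ for the maxima over $\bu$. If $|G|\le p$, all these quantities are $+\infty$.

\begin{lemma}\label{lem:lead}
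Let $b>0$.
\begin{itemize}
\item[(i)] $F_G(\z,\bu)$ is non-decreasing in each lead. Adding a constant to all leads adds that constant to it.
\item[(ii)] $Q_G(\z,\bu)\le F_G(\z,\bu)\le Q_G(\z,\bu)+\omega|G|\diam G$. Deleting a member of $G$ does not decrease $Q_G$, and it decreases $F_G$ by at most $\omega\diam G$.
\item[(iii)] If $|G|\le2p+2$, then $Q_G(\z)\ge0$ for all $\z$, and $\{\z:Q_G(\z)<b\}$ lies in a strip of width $2b$.
\item[(iv)] If $|G|\le2p+1$, then that set has diameter at most $2b$, and $F_G(\z)\ge\frac{\omega}{2\pi}\sum_{i\in G}\|\z-\x_i\|$. \hfill$\triangle$
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $|G|>p$. The function $\psi(q)=q+\omega\sum_i[\ell_i-q]^+$ is non-decreasing in $q$ and in each $\ell_i$. The order statistic $Q_G(\z,\bu)$ does not decrease when a lead is raised or deleted. Each term $[\ell_i-Q_G(\z,\bu)]^+$ is at most $\diam G$. These facts give (i) and (ii).

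Write $\ell_{(1)}\le\ell_{(2)}\le\cdots$ for the ordered leads in direction $\bu$. The quantity
\[
Q_G(\z,\bu)+Q_G(\z,-\bu)=\ell_{(p+1)}-\ell_{(|G|-p)}
\]
does not depend on $\z$. Call $\bu$ \textit{balanced} if this quantity is nonnegative. If $|G|\le2p+1$, every direction is balanced. If $|G|=2p+2$, some direction is balanced. Otherwise $\ell_{(p+1)}<\ell_{(p+2)}$ for every $\bu$, so the set of $p+1$ pursuers with the smallest leads is locally constant in $\bu$, and hence constant on the circle. This is impossible, since reversing $\bu$ replaces that set by its complement.

For a balanced $\bu$ and any $\z,\z'$,
\[
Q_G(\z)+Q_G(\z')\ge Q_G(\z,\bu)+Q_G(\z',-\bu)\ge(\z-\z')\cdot\bu .
\]
This proves (iii) and the diameter bound in (iv).

Finally, let $|G|\le2p+1$ and $\delta=F_G(\z)\ge0$. For every $\bu$ we have $Q_G(\z,\bu)\ge-Q_G(\z,-\bu)\ge-\delta$, and so
\[
\delta\ge F_G(\z,\bu)\ge\psi(-\delta)\ge-\delta+\omega\sum_i[\ell_i]^+ .
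\]
The average of $[\ell_i]^+$ over $\bu$ is $\|\z-\x_i\|/\pi$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

Put $r=2\rcap$ and $L=\log N\ge1$. For $0\le j\le h+1$, let
\[
m_j=2^{h+1-j}-1\ \text{ in case (a)},\qquad m_j=2^{h+2-j}-2\ \text{ in case (b)}.
\]
Then $k\le m_0$ and $m_{h+1}=0$. Also $m_j=2m_{j+1}+1$ in case (a), and $m_j=2m_{j+1}+2$ in case (b).

We use three constants that depend only on $\nu_0$. First we choose $K\ge1$ large. Then we choose $A\ge16K/\nu_0$ large and $\mu_0\in(0,6^{-4}]$ small, both in terms of $K$. Up to the end of the proof of Lemma~\ref{lem:step}, the constants $C$ do not depend on $K$, $A$ or $\mu_0$. For a scale $\sigma>0$ and $0\le j\le h$, define
\[
\kappa=\frac1{ANL^2},\qquad b_j=\sigma\kappa^j,\qquad R_j=\frac{2Kb_j}{\eps},\qquad\omega_j=\frac{\nu\eps}{12Km_j}.
\]
Since $N\ge3/\eps$, we have
\begin{equation}\label{eq:scales}
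\kappa\le\min\{1/6,\ \eps/L^2\},\qquad2Kb_{j+1}\le\eps b_j,\qquad R_{j+1}\le\nu b_j/8 .
\end{equation}

Given the locations of all players, let $G_j$ be the set of pursuers at distance less than $R_j$ from the evader. At level $j$, the functions of Appendix~\ref{ap:lead} are taken with $p=m_{j+1}$ and $\omega=\omega_j$. We say that \textit{level $j$ holds} if
\[
|G_j|\le m_j\qquad\text{and}\qquad F_{G_j}(\x_e)\ge\tau_j\triangleq\Big(1+\frac{|G_j|}{m_j}\Big)b_j .
\]
A configuration is \textit{$\sigma$-safe} if levels $0,\dots,h$ all hold. If level $j$ holds, then $b_j\le\tau_j\le2b_j$. Moreover, by Lemma~\ref{lem:lead}(ii), a direction $\bu$ that attains $F_{G_j}(\x_e)$ satisfies
\begin{equation}\label{eq:Q}
Q_{G_j}(\x_e,\bu)\ge\tau_j-\nu b_j/3>b_j/2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:sparse}
\text{if level $j$ holds, at most $m_{j+1}$ pursuers are within $b_j/2$ of the evader.}
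\end{equation}
In particular, in a safe configuration every pursuer is farther than $b_h/2$ from the evader.

\begin{lemma}\label{lem:step}
Suppose that the configuration at time $0$ is $\sigma$-safe and that $\mu\triangleq kr/b_h\le\mu_0$. Put $\eta=\eps\mu^{1/4}$ in case (a) and $\eta=\eps\mu^{1/4}+1/N$ in case (b). For every $t>0$ and all pursuer paths on $[0,t]$, some evader path stays farther than $r$ from every pursuer and ends in a $\sigma'$-safe configuration, where $\sigma'=\nu(1-\eta)\sigma$. \hfill$\triangle$
\end{lemma}

\begin{proof}
Note that $\eta\le1/2$. Let the evader start at the origin, and let $\z$ denote its endpoint. The sets $G_j$ and thresholds $\tau_j$ refer to time $0$. Primes mark quantities at scale $\sigma'$. The phrase ``level $j$ holds at $\z$'' refers to time $t$ and scale $\sigma'$. Write $F_j(\z)$ for $F_{G_j}(\z)$ computed from the pursuers' locations at time $t$.

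Let $l$ be the largest index in $\{0,\dots,h\}$ with $t\le Kb_l$, and let $l=-1$ if there is none. When $l\ge0$, write $b=b_l$ and $\tau=\tau_l$.

\textbf{Step 1: Levels $j\le l$.} Here $2t\le\eps R_j$. Hence a pursuer outside $G_j$ stays at distance at least $\nu R_j\ge R_j'$ from the evader, and the new set $G_j'$ is contained in $G_j$. At time $t$, the set $G_j$ has diameter at most $3R_j$. By Lemma~\ref{lem:lead}(ii), each deletion from it lowers $F_j$ by at most $3\omega_jR_j=\nu b_j/(2m_j)$. The same deletion lowers the new threshold by $b_j'/m_j$, which is at least as much. Thus level $j$ holds at $\z$ provided that
\begin{equation}\label{eq:goal}
F_j(\z)\ge\nu(1-\eta)\tau_j .
\end{equation}
For $j<l$ this is true at every reachable $\z$. Indeed, Lemma~\ref{lem:lead}(i) and \eqref{eq:scales} give $F_j(\z)\ge\tau_j-2t\ge\tau_j-\eps b_j\ge\nu\tau_j$.

For $j=l\ge0$, let $\delta=F_l(\mathbf 0)$, and let $\bu$ attain this maximum. (If $\delta=\infty$ or $l=-1$, take any $\bu$.) Lemma~\ref{lem:lead} gives $\delta\ge[\tau-t]^+$. If $\z\cdot\bu\ge\nu t-\Delta$, then
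\[
F_l(\z)\ge\delta+\nu t-\Delta\ge\nu\tau+\eps\delta+\nu[t-\tau]^+-\Delta .
\]
So level $l$ holds at such a point $\z$ provided that
\begin{equation}\label{eq:slack}
\Delta\le\eps\delta+\nu[t-\tau]^++\nu\eta b .
\end{equation}
Every use of Lemma~\ref{lem:path} below has this direction $\bu$ and $d=b_h/2$, and gives $\Delta=\alpha w$.

\textbf{Step 2: The case $l=h$.} Suppose first that $t\le\tau+\nu\mu^{1/4}b$. Let the evader run straight at full speed in a direction that attains $F_{G_h}$ at time $0$. No lead in that direction decreases by more than $\eps t$. Hence $F_h(\z)\ge\tau-\eps t\ge\nu\tau-\nu\eps\mu^{1/4}b$, which gives \eqref{eq:goal}. Since $m_{h+1}=0$, inequality \eqref{eq:Q} shows that every lead over $G_h$ remains at least
\[
\tau-\nu b/3-\eps t\ge\nu b\,(2/3-\mu^{1/4})\ge\nu b/2>r,
\]
where we used $r\le\mu_0b$. The other pursuers remain at distance at least $\nu R_h>r$.

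Suppose next that $t>\tau+\nu\mu^{1/4}b$. Apply Lemma~\ref{lem:path} with $\alpha=\mu^{1/2}b$, so that $t/\alpha\le K\mu^{-1/2}$. For small $\mu_0$,
\[
\Delta\le\mu^{1/2}b\log(eK\mu^{-1/2})\le\nu^2\mu^{1/4}b\le\nu[t-\tau]^+,
\]
and \eqref{eq:slack} holds. The probability \eqref{eq:hit} is at most $C\sqrt K\mu^{1/4}<1$. This settles the case $l=h$, and from now on $l<h$. In particular $t>Kb_{l+1}$.

\textbf{Step 3: Levels $j>l$.} Apply Lemma~\ref{lem:path} with a parameter $\alpha$ to be chosen in Step 4, and let $Z$ be the resulting rectangle. For $j>l$, call $\z\in Z$ \textit{$j$-bad} if level $j$ fails at $\z$ and either $j=0$ or level $j-1$ holds at $\z$. If levels $0,\dots,l$ hold at a point that is not bad for any $j$, then all levels hold there.

By \eqref{eq:scales} and \eqref{eq:sparse}, or by $k\le m_0$ when $j=0$, at most $m_j$ pursuers are within $3R_j'$ of a $j$-bad point $\z$. It is therefore the second condition of level $j$ that fails. So the set $G$ of pursuers at distance less than $R_j'$ from $\z$ satisfies
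\begin{equation}\label{eq:badpoint}
|G|\ge m_{j+1}+1\qquad\text{and}\qquad Q_G(\z)<2b_j .
\end{equation}

Let $M$ be the number of pursuers within $R_{l+1}'$ of $Z$ at time $t$. If $l\ge0$, they all belong to $G_l$ by Step 1. Thus $M\le m_l$ in all cases, with the convention $m_{-1}=m_0$.

Choose a maximal family of $j$-bad points at mutual distances at least $2R_j'$. By \eqref{eq:badpoint}, it has at most $M/(m_{j+1}+1)$ members. For a member $\z_0$, let $H$ be the set of pursuers within $3R_j'$ of $\z_0$, so that $|H|\le m_j$. Any $j$-bad point $\z$ within $2R_j'$ of $\z_0$ has $G\subseteq H$, and hence $Q_H(\z)<2b_j$. By Lemma~\ref{lem:lead}, these points lie in a strip of width $4b_j$. In case (a) they lie in a set of diameter at most $4b_j$.

Such a strip covers at most a fraction $Cb_j/\alpha$ of $Z$. A set of that diameter covers at most a fraction $Cb_j/\sqrt{\alpha t}$. Since $m_j+1\le3(m_{j+1}+1)$ and $\kappa\le1/6$, we have $\sum_{j>l}b_j/(m_{j+1}+1)\le18b_{l+1}/m_l$. The probability $P$ that the endpoint is bad for some $j>l$ therefore satisfies
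\begin{equation}\label{eq:bad}
P\le\frac{Cb_{l+1}}{\alpha}\quad\text{in both cases},\qquad P\le\frac{M}{m_l}\cdot\frac{Cb_{l+1}}{\sqrt{\alpha t}}\quad\text{in case (a)}.
\end{equation}

\textbf{Step 4: The choice of $\alpha$.} If $l=-1$, take $\alpha=t$. Then $P\le C/K$ and \eqref{eq:hit} is at most $C\mu$. For large $K$ and small $\mu_0$ these add up to less than $1$, which settles this case.

Now let $0\le l<h$. Let $\varphi m_l$ be the number of members of $G_l$ that are at distance at least $\nu b/8$ from the origin at time $t$, so that $0\le\varphi\le1$. Set
\[
\alpha_0=\frac{\mu^{1/2}\eps b}{L},\qquad
\alpha_1=\begin{cases}(K\varphi\kappa b)^2/t,&\text{in case (a) with }t>b/2,\\ K\kappa b,&\text{otherwise,}\end{cases}
\]
and take $\alpha=\min\{t,\max\{\alpha_0,\alpha_1\}\}$. Since $t>K\kappa b$, we have $\alpha_1<t$, and so $\alpha\ge\alpha_1$.

If $t>b/2$, every point of $Z$ has norm at least $\nu t/2>\nu b/4$, and \eqref{eq:scales} gives $M\le\varphi m_l$. Hence \eqref{eq:bad} yields $P\le C/K\le1/4$ for either form of $\alpha_1$.

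We next bound \eqref{eq:hit}. If $\alpha=t$, it is at most $C\mu$, because $t>b_h$. Otherwise $\alpha\ge\alpha_0$. From $kr=\mu b_h\le\mu\eps b/L^2$ and $t\le Kb$, we then obtain
\begin{equation}\label{eq:w}
\frac{kr}{\alpha}\le\frac{\mu^{1/2}}{L},\qquad\frac{\eps t}{\alpha}\le\frac{KL}{\mu^{1/2}},\qquad w\le L\log\frac1\mu .
\end{equation}
The last bound uses $\log(1/\eps)\le L$ and the smallness of $\mu_0$, and it is also true when $\alpha=t$. Thus \eqref{eq:hit} is at most $C(\mu+\mu^{1/2}\log(1/\mu)+\sqrt K\mu^{1/4})\le1/4$.

It follows that some path stays farther than $r$ from all pursuers and has an endpoint that is not bad. It remains to verify \eqref{eq:slack}.

\textbf{Step 5: The loss at level $l$.} Either $\alpha\le\alpha_0$ or $\alpha=\alpha_1>0$. If $\alpha\le\alpha_0$, the last bound in \eqref{eq:w} gives
\[
\Delta\le\mu^{1/2}\log(1/\mu)\,\eps b\le\nu\eps\mu^{1/4}b\le\nu\eta b .
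\]
So let $\alpha=\alpha_1$. Put $\theta=(4+\log A)/A$, which is as small as we wish for large $A$. The definition of $\kappa$ gives $\kappa\le\kappa\log(e/\kappa)\le\theta/N$.

If $\alpha_1=K\kappa b$, then $t/\alpha\le1/\kappa$, and so $\Delta\le K\theta b/N\le\nu b/N$. In case (b) this is at most $\nu\eta b$. In case (a) with $t\le b/2$, we have $\delta\ge\tau-t\ge b/2$, so $\Delta\le\eps b/3\le\eps\delta$.

Finally, consider case (a) with $t>b/2$. Here the pursuers that could obstruct the endpoint also increase $\delta$, and this pays for the detour. We have $\alpha\le2K^2\varphi^2\kappa^2b$ and $t/\alpha\le(\varphi\kappa)^{-2}$. Since $x\log(e/x)$ increases on $(0,1]$,
\[
\Delta\le4K^2\varphi\kappa b\cdot\varphi\kappa\log\frac{e}{\varphi\kappa}\le4K^2\theta^2\eps^2\varphi b .
\]
On the other hand, $|G_l|\le2m_{l+1}+1$, so Lemma~\ref{lem:lead}(iv) gives
\[
\eps\delta\ge\eps\cdot\frac{\omega_l}{2\pi}\cdot\varphi m_l\cdot\frac{\nu b}8=\frac{\nu^2\eps^2\varphi b}{192\pi K}.
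\]
For large $A$ we obtain $\Delta\le\eps\delta$. Thus \eqref{eq:slack} holds in every case.
\end{proof}

We now prove the theorem. The initial configuration is $\sigma_0$-safe for $\sigma_0=\rho_0/2$. Indeed, $G_j$ is empty for $j\ge1$, and along the line of sight every lead equals $\rho_0\ge\tau_0$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
e^{-4}\nu^n\sigma_0\kappa^h\ge kr/\mu_0 .
\end{equation}
Fix a strategy with budget $n$ that guarantees capture. At each sensing instance, the evader's past path determines the next instance and the pursuers' paths until then. We extend the evader's path by Lemma~\ref{lem:step}, one interval at a time. Let $\sigma_i$, $\mu^{(i)}$ and $\eta_i$ be the parameters at $t_i$.

To justify this, we check that $\mu^{(i)}\le\mu_0$ for all $i\le n$. For $i=0$ this follows from \eqref{eq:contra}. Suppose that it holds up to an index $j<n$. Since $\sigma_{i+1}\le\nu\sigma_i$, we have $\mu^{(i)}\le\mu_0\nu^{j-i}$ for $i\le j$. Using $\eps\le4(1-\nu^{1/4})$, and $n\le N$ in case (b), we get
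\[
\sum_{i\le j}\eta_i\le\frac{\eps\mu_0^{1/4}}{1-\nu^{1/4}}+1\le2 .
\]
As $1-\eta\ge e^{-2\eta}$ for $0\le\eta\le1/2$, it follows that $\sigma_{j+1}\ge e^{-4}\nu^n\sigma_0$. Then \eqref{eq:contra} gives $\mu^{(j+1)}\le\mu_0$.

The evader thus reaches the last sensing instance uncaptured and in a safe configuration. From then on the pursuers' paths are fixed for all time. For every finite horizon, Lemma~\ref{lem:step} provides an evader path that stays farther than $r$ from them. By the Arzel\`a--Ascoli theorem, a sequence of these paths with horizons tending to infinity converges locally uniformly to an admissible path. This path stays at distance at least $r=2\rcap$ from all pursuers forever, a contradiction.

Hence \eqref{eq:contra} is false. Since $k\le2^{h+2}$, we conclude that
\[
\nu^n\rho_0/\rcap\le Ck\,(AN\log^2N)^h\le C\,(CN\log^2N)^h,
\]
which is \eqref{eq:lower}.

For Remark~\ref{rem:anywhere}, take $\sigma_0=\eps\rho_0/(2K)$ instead. Then $R_0=\rho_0$, every $G_j$ is initially empty, and the configuration is $\sigma_0$-safe. The rest of the argument is unchanged. \hfill$\blacksquare$

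\end{document}
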